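# The Price of Pessimism in Safe Linear Bandits Under Non-Convex Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Safe linear bandit algorithms are usually *pessimistic*: they play an action only if its whole confidence region satisfies the constraint. Hutchinson, Zibaie, Pedarsani and Alizadeh extended this approach to constraint sets in $\mathbb R^n$ that are unions of convex sets containing a common ball of radius $r$, with regret of order $d\sqrt T/r$. We show that pessimism can be far from optimal for such sets. For a time-invariant union of $N$ convex sets, $n\ge2$ and violation probability $\delta$, it can cost a factor
$$\Pi=\min\{N^2,\ 1+\delta^{1/(n-1)}/r,\ \sqrt T\},$$
up to factors polynomial in the dimensions and in $\log(T/\delta)$. We construct sets on which a safe dithering algorithm has regret of order $\sqrt T$ throughout a neighborhood of instances, while every pessimistic algorithm loses this factor. We then prove a matching converse for Gaussian noise, a randomly perturbed constraint matrix, and action and constraint sets that contain a ball of constant radius. In that setting, any safe algorithm with regret $B$ can be turned into a pessimistic one with regret of order $\Pi(B+\sqrt T)$, at a small loss in success probability.

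**INDEX TERMS** Lower bounds, non-convex constraints, pessimism, safe bandit, stochastic linear bandit.

## I. INTRODUCTION

In a safe linear bandit, a learner collects linear rewards while keeping an unknown linear response $Ax_t$ inside a known set $\mathcal G$ in every round. Hutchinson et al. [1] recently allowed $\mathcal G$ to be non-convex. If $\mathcal G$ is a union of convex sets that each contain $r\mathbb B_\infty$, their algorithms have regret $\tilde{\mathcal O}(d\sqrt T/r)$.

Every algorithm in their framework plays from the *pessimistic set*, which consists of the actions whose confidence box lies inside $\mathcal G$. They remark that, without extra assumptions or better confidence bounds, little room is left to enlarge this set [1, Sec. IV-B].

Non-convexity does leave room. The unsafe part of a confidence box may consist of narrow pits of small total volume. A pessimistic learner must retreat below all of them. A learner that adds a small random offset to its action misses them with high probability, whatever $A$ is, without ever locating them.

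We determine how much can be gained in this way (see Table 1). The gain can be the whole factor $1/r$ in the bound of [1], even when $\delta=1/T$. Our converse shows that the remark in [1] holds, in a smoothed sense and up to dimension and logarithmic factors, when $N$ is bounded or $\delta\le r^{n-1}$.

**TABLE 1.** Summary of results. Here $L=\log(ndT/\delta)$, and $\mathcal U$ is a neighborhood of instances that depends only on $n$.

| Result | Constraint set | Instances | Safe regret | Pessimistic regret |
|---|---|---|---|---|
| Theorem 1 | at most $N$ polytopes, depending on $T$ | all of $\mathcal U$, $d=n$ | $\mathcal O(n^2L\sqrt T)$ | $\Omega(\Pi\sqrt T/(n^3L))$ |
| Theorem 2 | one set for all $T$, with $n\gtrsim\log(\log(1/r)/\delta)$ | all of $\mathcal U$, $d=n$ | $\mathcal O(n^2L\sqrt T)$ | $\Omega(\min\{T,\sqrt T/r\})$ |
| Theorem 3 | any union of $N$ sets under Assumptions 1–3 | smoothed | $B$ | at most $\Pi(B+\sqrt T+\rho^{-2})$, up to polynomial factors |

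### A. RELATED WORK

#### 1) PESSIMISTIC ALGORITHMS
Pessimistic sets are used for linear constraints in [3]–[5], for convex constraints in [6], and for non-convex constraints in [1], [7]. Sampling-based methods [4], [8] randomize their choice of action, but still certify it with a confidence set. The general reduction of [9] also ends by mapping each action into a pessimistic set.

#### 2) LOWER BOUNDS
Pacchiano et al. [5] prove a minimax bound of order $\max\{d\sqrt T,r^{-2}\}$ for a linear constraint. Sridharan and Yoo [9] prove linear regret when the set of certifiable actions cannot be expanded, and Saligrama [10] proves linear regret for uniformly safe policies in certain control problems. These results bound the cost of safety. We compare pessimistic algorithms with other algorithms that meet the *same* safety requirement. We know of no earlier bounds on this gap for safe linear bandits.

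#### 3) TECHNIQUES
Dithering is classical in quantization [11], and our perturbation model comes from smoothed analysis [12]. Our converse uses the radial scaling of [1], [6] and online row sampling [13], which [14] applied to reduce policy switching. It also uses Gaussian data fission [15] and the idea of serving a black-box learner from stored feedback [16]. Lemma 7 is an elementary relative of Ball's Gaussian perimeter bound [17].

### B. PAPER ORGANIZATION
Sections II–IV give the problem, the assumptions and standard tools. Section V constructs the examples, and Section VI proves the converse.

### C. NOTATION
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_V=\sqrt{x^\top Vx}$, and $\mathbb B,\mathbb B_\infty$ for the unit balls of $\ell_2,\ell_\infty$. Cubes are axis-parallel. Constants in $\mathcal O$ and $\Omega$ are universal, and $L:=\log(ndT/\delta)$.

## II. PROBLEM SETUP

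The learner knows $T\ge2$, an action set $\mathcal X\subseteq\mathbb R^d$ and a constraint set $\mathcal G\subseteq\mathbb R^n$, where $n\ge2$. In round $t$ it plays $x_t\in\mathcal X$ and observes $(y_t,z_t)=(\theta^\top x_t,Ax_t)+\eta_t$. The *gap* of $x$ is $\theta^\top(x^\star-x)$, where $x^\star$ maximizes $\theta^\top x$ over $\{x\in\mathcal X:Ax\in\mathcal G\}$. The regret $R_T$ is the sum of the gaps of $x_1,\dots,x_T$.

An instance $(\theta,A)$ is *admissible* if $\|\theta\|\le1$ and every row of $A$ has norm at most $3$. Fix $\delta\in(0,1/100]$. An algorithm is *$\delta$-safe* if
$$\mathbb P(Ax_t\in\mathcal G\text{ for all }t\le T)\ge1-\delta$$
on **every** admissible instance.

## III. ASSUMPTIONS

The first two assumptions specialize those of [1] to time-invariant sets and Gaussian noise.

*Assumption 1 (Actions and Noise):* The set $\mathcal X\subseteq\mathbb B$ is closed and star-convex about $0$. The $\eta_t$ are independent $\mathcal N(0,I_{n+1})$ vectors.

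*Assumption 2 (Union of Convex Sets):* The set $\mathcal G$ is closed and is a union of at most $N\in\mathbb N\cup\{\infty\}$ convex sets. Each contains $r\mathbb B_\infty$, where $0<r\le1/4$.

Assumption 2 implies that
$$\frac{z+v}{1+s}\in\mathcal G\quad\text{whenever }z\in\mathcal G,\ s\ge0,\ \|v\|_\infty\le sr.\tag{1}$$
Conversely, a nonempty closed set satisfying (1) is the union of the sets $\operatorname{conv}(\{z\}\cup r\mathbb B_\infty)$ over $z\in\mathcal G$.

The next assumption is used only where stated.

*Assumption 3 (Smoothed Instance):* For known $\rho,\tau\in(0,1]$, we have $\rho\mathbb B\subseteq\mathcal X$ and $\rho\mathbb B_\infty\subseteq\mathcal G$. The vector $\theta$ is fixed, and $A=A_0+\tau Z$, where $A_0$ is fixed and $Z$ has independent standard normal entries. The instance is admissible with probability at least $1-\delta$.

Under Assumption 3, probabilities include the draw of $A$.

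## IV. PRELIMINARIES

### A. PESSIMISTIC SETS
Let $V_t=I+\sum_{s<t}x_sx_s^\top$ and $\hat A_t=(\sum_{s<t}z_sx_s^\top)V_t^{-1}$. Put $\beta_t=3+\sqrt{d\log((n+1)t/\delta)}$ and
$$\mathcal C_t(x)=\hat A_tx+\beta_t\|x\|_{V_t^{-1}}\mathbb B_\infty .$$

*Lemma 1 (Theorem 2 and Lemma 11 in [2]):* On an admissible instance, the event $\mathcal E$ that $Ax\in\mathcal C_t(x)$ for all $x$ and $t$ has probability at least $1-\delta$. For any sequence of actions in $\mathbb B$,
$$\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le\Gamma:=2d\log(1+T/d).$$

The pessimistic set of [1] is
$$\mathcal Y_t^p=\{x\in\mathcal X:\mathcal C_t(x)\subseteq\mathcal G\}\cup(\mathcal X\cap\tfrac r3\mathbb B).$$
We call an algorithm *pessimistic* if it always plays $x_t\in\mathcal Y_t^p$. Such an algorithm is $\delta$-safe. This class contains all algorithms satisfying [1, Definition 1]. One of them, OptPess, has regret $\mathcal O(dL\sqrt T/r)$ with probability $1-\delta$ [1, Theorem 2 and Proposition 1].

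### B. POSTERIOR DISTRIBUTION
Under Assumption 3, condition on the history and on $x_t$. By Gaussian conjugacy, $Ax_t$ is then Gaussian with covariance $\sigma_t^2I$, where
$$\sigma_t^2=x_t^\top\Big(\tau^{-2}I+\sum_{s<t}x_sx_s^\top\Big)^{-1}x_t,\qquad \tau\|x_t\|_{V_t^{-1}}\le\sigma_t\le\|x_t\|_{V_t^{-1}}.\tag{2}$$

## V. LOWER BOUNDS FOR PESSIMISTIC ALGORITHMS

In this section $d=n$ and $\mathcal X=\mathbb B$. Let $\mathcal U_c$ be the set of instances whose entries are all within $c/n$ of those of $(e_1/2,2I)$. Put $\mathcal U=\mathcal U_{1/32}$.

*Theorem 1:* For all $n,N,r,\delta,T$ as above, there are a set $\mathcal G\supseteq\frac14\mathbb B_\infty$ and a $\delta$-safe algorithm with the following properties. The set is a union of at most $N$ polytopes, each containing $r\mathbb B_\infty$.

1. With probability $1-\delta$, the algorithm has regret $\mathcal O(n^2L\sqrt T)$ on each instance in $\mathcal U$, and $\mathcal O(n^2L\sqrt T/r)$ on each admissible instance.
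2. On each instance in $\mathcal U$, every pessimistic algorithm has regret $\Omega(\Pi\sqrt T/(n^3L))$ on the event $\mathcal E$.

With infinitely many pieces, one set works for every horizon.

*Theorem 2:* Let $\ell=\lceil\log_2(1/r)\rceil$. There is a set $\mathcal G$, depending only on $n,r,\delta$ and satisfying Assumption 2 with $N=\infty$, such that the following holds for every $T$. Some $\delta$-safe algorithm satisfies part 1 of Theorem 1. On each instance in $\mathcal U$ and on the event $\mathcal E$, every pessimistic algorithm has regret
$$\Omega\Big(\min\Big\{T,\ \Big(\frac{\delta}{4\ell^2}\Big)^{1/(n-1)}\frac{\sqrt T}{r}\Big\}\Big).$$

When $n\ge1+\log_2(4\ell^2/\delta)$, this bound is $\Omega(\min\{T,\sqrt T/r\})$. For example, take $r=T^{-1/2}$, $\delta=1/T$ and the smallest such $n$. Then pessimism has linear regret, while regret $\mathcal O(\sqrt T\log^3T)$ is safely attainable.

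### A. PITTED CONSTRAINT SETS
Let $\mathcal P=\{z:|z_1|+\max_{j\ge2}|z_j|\le1\}$. Our sets will satisfy
$$\tfrac12\mathcal P\cup\{e_1\}\subseteq\mathcal G\subseteq\mathcal P.\tag{3}$$
In particular, they contain $\frac14\mathbb B_\infty$.

*Lemma 2:* Suppose (3) holds and $(\theta,A)\in\mathcal U_{1/16}$. Then the gap of any $x$ is at most $\|Ax-e_1\|_\infty/3$. If $Ax\in\mathcal P$, the gap is at least $(1-(Ax)_1)/6$.

*Proof:* The matrix $E=A-2I$ has $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms at most $1/16$. The reward of $x$ is $c^\top Ax$, where $2c=\theta-E^\top c$. Since $\|\theta\|_1\le9/16$, we get $\|c\|_1\le1/3$, and hence $\|c-e_1/4\|_1\le1/24$. For $z\in\mathcal P$ we have $\max_{j\ge2}|z_j|\le1-z_1$, so
$$c^\top(e_1-z)\ge\big(\tfrac5{24}-\tfrac1{24}\big)(1-z_1).$$
Thus $A^{-1}e_1\in\mathbb B$ is optimal, and both bounds follow. ■

Choose a spacing $\varepsilon>0$, an integer $M\ge1$, a relative pit width $f\in(0,1/2]$ and a depth $h\ge0$ with
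$$M\varepsilon\le\tfrac12,\qquad h\le\min\Big\{\frac12,\frac{f\varepsilon}{16r}\Big\}.$$
For $2\le j\le n$ and integers $|m|\le M$, define
$$\phi_{j,m}(z)=|z_j-m\varepsilon z_1|-\tfrac{1-f}2\varepsilon z_1,\qquad\mathcal F_{j,m}=\{z\in\mathcal P:\phi_{j,m}(z)\le0\}.$$
The *pitted set* is
$$\mathcal G(\varepsilon,M,f,h)=(1-h)\mathcal P\ \cup\ \bigcup_{j,m}\operatorname{conv}(r\mathbb B_\infty\cup\mathcal F_{j,m}).$$
It satisfies (3) and is a union of at most $3nM$ polytopes containing $r\mathbb B_\infty$. The pits lie where *all* of the slopes $z_j/z_1$ are close to $\varepsilon(\mathbb Z+\frac12)$. Put $\bar h=\max\{h,\varepsilon/2\}$.

*Lemma 3:* No cube of side $\varepsilon$ inside $\mathcal G(\varepsilon,M,f,h)$ contains a point $z$ with $z_1>1-\bar h$.

*Proof:* Suppose one does, and consider its slice at height $z_1$. This slice has side $\varepsilon$ and lies in $\mathcal P$, so $z_1\le1-\varepsilon/2$. Hence $z_1>1-h\ge1/2$.

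Since $z_1\le1$, the slice contains a point $y$ with $y_j/y_1\in\varepsilon(\mathbb Z+\frac12)$ for all $j\ge2$. For all $j$ and $m$,
$$\phi_{j,m}(y)\ge f\varepsilon y_1/2>f\varepsilon/4 .$$
As $y\notin(1-h)\mathcal P$, we can write $y=(1-\lambda)y'+\lambda v$ with $y'$ in some $\mathcal F_{j,m}$, $v\in r\mathbb B_\infty$ and $\lambda\in[0,1]$. From $1-h<y_1\le1-\lambda+\lambda r$ we get $\lambda<2h$. Also $\phi_{j,m}(v)\le2r$. By convexity, $\phi_{j,m}(y)\le2r\lambda<4rh\le f\varepsilon/4$, a contradiction. ■

*Lemma 4:* Suppose $\mathcal G\subseteq\mathcal G(\varepsilon,M,f,h)$ satisfies (3), and $\varepsilon\le T^{-1/2}$. On each instance in $\mathcal U$ and on $\mathcal E$, every pessimistic algorithm has $R_T\ge T\bar h/6$.

*Proof:* Suppose $(Ax_t)_1>1-\bar h\ge1/2$. Then $\|x_t\|>1/6>r/3$, so $Ax_t\in\mathcal C_t(x_t)\subseteq\mathcal G$. Since $V_t\preceq TI$ and $\beta_t\ge3$, the cube $\mathcal C_t(x_t)$ has side at least $T^{-1/2}$. This contradicts Lemma 3. Lemma 2 now applies in every round. ■

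The next lemma shows that a random offset avoids the pits.

*Lemma 5:* Let $(\theta,A)\in\mathcal U_{1/16}$ and $\|Av-e_1\|_\infty\le\Delta\le1/64$. Let $\zeta$ be uniform on $\frac\Delta3\mathbb B_\infty$, and put $z=A(v+\zeta)$ and $\mathcal G=\mathcal G(\varepsilon,M,f,h)$.

1. We always have $(1-h)(1-4\Delta)z\in\mathcal G$.
2. If $\varepsilon>16\Delta$, we always have $(1-4\Delta)z\in\mathcal G$.
3. If $4\Delta\le M\varepsilon$, then $\mathbb P((1-4\Delta)z\notin\mathcal G)\le2(34f)^{n-1}$.

*Proof:* We have $\|A\zeta\|_\infty\le\Delta$, so $\|z-e_1\|_\infty\le2\Delta$. Hence $(1-4\Delta)z\in\mathcal P$, which gives part 1. All slopes satisfy $|z_j/z_1|\le4\Delta$. If $\varepsilon>16\Delta$, this gives $\phi_{2,0}(z)\le0$, which proves part 2.

For part 3 we may assume $\varepsilon\le16\Delta$. All slopes lie in $[-M\varepsilon,M\varepsilon]$. Therefore $(1-4\Delta)z$ belongs to some $\mathcal F_{j,m}$ unless every slope is within $f\varepsilon/2$ of $\varepsilon(\mathbb Z+\frac12)$.

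The point $z$ is uniform on a set of volume $|\det A|(2\Delta/3)^n\ge\Delta^n$, contained in a cube of side $2\Delta$. For fixed $z_1$, the bad values of $z_j$ form a periodic set of density $f$ and period $\varepsilon z_1\le32\Delta$. This set meets an interval of length $2\Delta$ in measure at most $34f\Delta$. The probability is thus at most $2\Delta(34f\Delta)^{n-1}/\Delta^n$. ■

### B. THE DITHERING ALGORITHM
Algorithm 1 steers the response toward $e_1$ and draws one random offset per epoch. The constant $C$ is universal and sufficiently large.

**Algorithm 1: Dither.** *Input:* back-offs $b_0,b_1,\ldots\in[0,1/2]$. Stop after round $T$.

1. Play each $e_j/12$ for $\lceil Cn^2L\rceil$ rounds, and estimate $(\theta,A)$ by rescaled sample means.
2. If the estimate is outside $\mathcal U_{3/64}$, *reject* and run OptPess afresh with confidence parameter $\delta/2$.
3. Otherwise set $v_0=e_1/2$. In epoch $i=0,1,\dots$:
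   - Put $\Delta_i=2^{-i}/(32n)$ and $\gamma_i=(1-b_i)(1-4\Delta_i)$.
   - Draw $\zeta_i$ uniformly from $\frac{\Delta_i}3\mathbb B_\infty$ and put $u_i=v_i+\zeta_i$.
   - Play $\gamma_iu_i$ for $\lceil CL/\Delta_i^2\rceil$ rounds, or $0$ if $u_i\notin\mathbb B$.
   - Let $\hat z_i$ be the mean constraint feedback divided by $\gamma_i$, and set $v_{i+1}=u_i+(e_1-\hat z_i)/2$.

An epoch starts only if the preceding stage lasted fewer than $T$ rounds. So every epoch has $\Delta_i\ge T^{-1/2}$, and there are at most $2L$ epochs.

*Lemma 6:* Suppose (3) holds and the instance is admissible. Step 1 is safe and has regret $\mathcal O(n^2L\sqrt T)$. With probability at least $1-\delta/2$, the following also hold.

1. The algorithm does not reject an instance in $\mathcal U$, and it rejects any instance outside $\mathcal U_{1/16}$ if it reaches step 2.
2. If it does not reject, then $\|Av_i-e_1\|_\infty\le\Delta_i$ and $u_i\in\mathbb B$ in every epoch, and
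$$R_T=\mathcal O\Big(n^2L\sqrt T+L\sum_ib_i/\Delta_i^2\Big).\tag{4}$$

*Proof:* Step 1 is safe because $\|Ae_j/12\|_\infty\le1/4$. It lasts $\mathcal O(\min\{T,n^3L\})=\mathcal O(n^2L\sqrt T)$ rounds.

We have $\gamma_i\ge1/3$. By Gaussian tail bounds, with probability $1-\delta/2$ every entry estimated in step 1 is accurate to $1/(64n)$, and $\|\hat z_i-Au_i\|_\infty\le\Delta_i/4$ in every completed epoch with $u_i\in\mathbb B$. This proves part 1.

For part 2, note that $\|Av_0-e_1\|_\infty\le\Delta_0$. If the claim holds for $v_i$, then $\|Au_i-e_1\|_\infty\le2\Delta_i$. Hence $\|u_i\|\le\frac{16}{31}(1+2\sqrt n\Delta_i)<1$. Moreover,
$$Av_{i+1}-e_1=(I-\tfrac A2)(Au_i-e_1)-\tfrac A2(\hat z_i-Au_i)$$
has $\ell_\infty$ norm at most $\frac{2}{32}\Delta_i+\frac{33}{128}\Delta_i\le\Delta_{i+1}$.

By Lemma 2, each round of epoch $i$ has gap at most $2\Delta_i+b_i$. Summing over epochs and using $\sum_i1/\Delta_i\le2\sqrt T$ gives (4). ■

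If the algorithm rejects, OptPess is safe and meets its regret bound with conditional probability $1-\delta/2$. To obtain $\delta$-safety and part 1 of Theorem 1, it therefore suffices to check two conditions:

- **(a)** $\sum_ib_i/\Delta_i^2=\mathcal O(n\sqrt T)$.
- **(b)** The violation probabilities from Lemma 5, summed over the epochs, total at most $\delta/2$.

*Proof of Theorem 1:* Put
$$\varepsilon=\frac1{100n\sqrt T},\qquad f=\frac1{34}\Big(\frac\delta{8L}\Big)^{1/(n-1)}.$$
If $N<3n$, take $M=1$ and $h=0$, so that the pitted set is the single polytope $\mathcal P$. Otherwise take
$$M=\min\{\lfloor N/(3n)\rfloor,\lceil\varepsilon^{-1/2}\rceil\},\qquad h=\min\Big\{\frac12,\ M^2\varepsilon,\ \frac{f\varepsilon}{16r}\Big\}.$$
Let $\mathcal G=\mathcal G(\varepsilon,M,f,h)$. Use $b_i=h$ when $4\Delta_i>M\varepsilon$, and $b_i=0$ otherwise.

Then $\sum_ib_i/\Delta_i^2\le22h/(M\varepsilon)^2\le22/\varepsilon$, which is (a). Parts 1 and 3 of Lemma 5 bound the sum in (b) by $2L\cdot2(34f)^{n-1}=\delta/2$.

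For part 2, we show that $\bar h=\Omega(\varepsilon\Pi/(n^2L))$. If $N<3n$ or $\Pi\le2$, this follows from $\bar h\ge\varepsilon/2$. Otherwise it follows from
$$\frac12\ge\varepsilon\Pi,\qquad M^2\ge\frac{\Pi}{36n^2},\qquad\frac fr\ge\frac{\Pi-1}{272L}.$$
Lemma 4 completes the proof. ■

*Proof of Theorem 2:* Put $f=\frac1{34}(\delta/(4\ell^2))^{1/(n-1)}$, $\varepsilon_k=2^{-k}$ and $h_k=\min\{1/2,f\varepsilon_k/(16r)\}$. Define
$$\mathcal G=\bigcap_{k\ge1}\mathcal G(\varepsilon_k,2^{k-1},f,h_k).$$
Closedness, (1) and (3) are preserved by intersection, so Assumption 2 holds. The lower bound is Lemma 4 applied with the $k$ for which $\frac12T^{-1/2}<\varepsilon_k\le T^{-1/2}$.

Call epoch $i$ *early* if $\Delta_i\ge1/(r\sqrt T)$, and *late* otherwise. Use $b_i=\min\{1/2,\Delta_i/r\}$ in early epochs and $b_i=\Delta_i$ in late ones. Each group contributes at most $2\sqrt T$ to the sum in (a).

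By Lemma 5, epoch $i$ can violate the $k$th set only if $h_k>b_i$ and $\varepsilon_k\le16\Delta_i$. This never happens in an early epoch. In a late epoch it requires $16r\Delta_i<\varepsilon_k\le16\Delta_i$, which leaves at most $\ell$ values of $k$. There are at most $\ell$ late epochs. The sum in (b) is therefore at most $\ell^2\cdot2(34f)^{n-1}=\delta/2$. ■

### C. IMPROVED CONFIDENCE BOUNDS
The loss in Theorem 1 persists for arbitrary convex confidence regions. The proof uses the following lemma, which is proved in Appendix A.

*Lemma 7:* If $z\sim\mathcal N(m,\sigma^2I_n)$, $\mathcal D$ is convex and $\mu>0$, then
$$\mathbb P(z\in\mathcal D,\ z+\mu\sigma\mathbb B_\infty\not\subseteq\mathcal D)\le n\mu .$$

*Proposition 1:* Take $\mathcal G$ from Theorem 1. Let $\theta=e_1/2$ and $A=2I+\tau Z$, with $\tau^{-1}=32n\sqrt{2\log(2n^2/\delta)}$ and $T\ge\tau^{-2}$. Suppose an algorithm chooses, together with each $x_t$, a convex set $\mathcal Z_t\subseteq\mathcal G$. Suppose also that $\mathbb P(Ax_t\in\mathcal Z_t\ \forall t\le T)\ge1-\delta$ on every admissible instance. Then its regret is $\Omega(\Pi\sqrt T/(n^3L))$ with probability at least $0.89$.

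*Proof:* By Lemma 3, the convex set $\mathcal K_t=\mathcal Z_t\cap\{z_1>1-\bar h\}$ contains no cube of side $\varepsilon$. If $\|x_t\|\ge1/6$, then (2) gives $\sigma_t\ge1/(9\sqrt T)$. Lemma 7 then bounds the conditional probability of $Ax_t\in\mathcal K_t$ by $n\varepsilon/(2\sigma_t)\le0.045$. By Markov's inequality, with probability $0.91$ at most $T/2$ rounds have both $\|x_t\|\ge1/6$ and $Ax_t\in\mathcal K_t$.

With probability $1-2\delta$, the instance is in $\mathcal U$ and $Ax_t\in\mathcal Z_t$ for all $t$. When both events occur, all rounds are safe and at least half have $(Ax_t)_1\le1-\bar h$. Lemma 2 gives $R_T\ge T\bar h/12$. ■

## VI. A MATCHING UPPER BOUND

We now show that no constraint set gives a larger separation on smoothed instances.

*Theorem 3:* Let Assumptions 1–3 hold, let $\pi$ be any $\delta$-safe algorithm, and let $\alpha\in(0,1)$. There is a pessimistic algorithm $\pi'$ such that, for every $B\ge0$,
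$$\mathbb P\Big(R_T(\pi')\le H\,\Pi\,(B+\sqrt T+\rho^{-2})\Big)\ge\mathbb P(R_T(\pi)\le B)-4\delta-3\alpha .$$
Here $H$ is a universal polynomial in $n,d,L,1/\tau,1/\alpha$. The algorithm $\pi'$ uses $\pi$ as a black box and does not need $\theta$ or $A_0$.

The example of Theorem 1, smoothed as in Proposition 1, satisfies Assumption 3 with $\rho=1/4$ and lies in $\mathcal U$ with probability $1-\delta$. Hence $\Pi$ is optimal in Theorem 3, up to factors polynomial in $n,d,L$.

### A. SIMULATING A SAFE ALGORITHM
Repeating each action of $\pi$ is not enough. Some of its $T$ actions may land so close to the boundary of $\mathcal G$ that they cannot be certified. We therefore play only a small random subset of its actions, and synthesize its feedback from the data that these produce.

The data are kept in a *reservoir* $(W,Y)$, initially zero. A real round with action $x$ and feedback $o\in\mathbb R^{n+1}$ adds $(xx^\top,xo^\top)$ to it. A *withdrawal* at $u$ is possible if $W\succeq I+uu^\top$. It outputs
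$$o=Y^\top W^{-1}u+\sqrt{1-u^\top W^{-1}u}\;g,\qquad g\sim\mathcal N(0,I_{n+1}),$$
with $g$ drawn afresh, and subtracts $(uu^\top,uo^\top)$ from the reservoir. Write $\beta=\beta_T$.

**Algorithm 2: SimPess.** *Input:* $\pi$, $K\ge2$ and $\kappa\ge0$.

1. With $\rho'=\rho/(3\beta)$, play each $\rho'e_j$ for $\lceil K/\rho'^2\rceil$ rounds.
2. For $k=1,\dots,T$:
   - Obtain the next action $u_k$ of $\pi$. Put $U_k=I+\sum_{i<k}u_iu_i^\top$, $w_k=\|u_k\|_{U_k^{-1}}$ and $s_k=\kappa w_k$.
   - Draw $\xi_k\sim\text{Bernoulli}(p_k)$, where $p_k=\min\{1,8L(w_k^2+1/T)\}$.
   - If $\xi_k=1$, play $u_k/(1+s_k)$ for $\lceil K(1+s_k)^2/p_k\rceil$ rounds.
   - Withdraw at $u_k$, and give the output to $\pi$ as feedback.

*Safeguard:* Stop after $T$ real rounds. If a prescribed action is outside $\mathcal Y_t^p$, a withdrawal is impossible, or the loop ends, play $0$ from then on.

The safeguard makes SimPess pessimistic. We analyze the *unguarded* process, which ignores the horizon and the test against $\mathcal Y_t^p$. If a withdrawal is impossible, real play ends in this process. Only for the analysis, we then continue the loop by giving $\pi$ fresh feedback from the true model. The actions $u_k$ and the feedback given to $\pi$ form the *virtual run*.

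*Lemma 8:* Given $(\theta,A)$, the virtual run has the law of a genuine run of $\pi$. Given also the virtual run, the $\xi_k$ are independent Bernoulli$(p_k)$ variables.

*Proof:* Fix the instance, and let $\mathcal J$ be the record of the virtual run, the internal randomness of $\pi$ and the coins so far. We maintain the following invariant until a withdrawal is impossible. Given $\mathcal J$, the matrix $W$ is deterministic and the columns of $Y$ are independent with laws $\mathcal N(W\vartheta,W)$. Here $\vartheta$ ranges over $\theta$ and the rows of $A$.

Choosing $u_k$ and $\xi_k$ preserves the invariant, since this uses only $\mathcal J$ and fresh randomness. Real rounds preserve it too, since their actions are determined by $\mathcal J$.

For a withdrawal, consider one column $Y_j$ and the corresponding output $o_j$. They are jointly Gaussian, with $o_j\sim\mathcal N(\vartheta^\top u,1)$ and $\operatorname{Cov}(Y_j,o_j)=u$. Thus $Y_j-uo_j$ is independent of $o_j$. It has mean $(W-uu^\top)\vartheta$ and covariance $W-uu^\top$, so the invariant survives.

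Each virtual feedback therefore has the correct conditional law given $\mathcal J$, and this law does not depend on the coins. Both claims follow. ■

*Lemma 9:* We always have $\sum_kp_k\le Q:=8L(\Gamma+1)$. With probability at least $1-\delta$,
$$I+\sum_{i<k}\frac{\xi_i}{p_i}u_iu_i^\top\succeq\frac12U_k\quad(k\le T+1),\qquad\sum_{k\le T}\frac{\xi_k}{p_k}\ge\frac T2.\tag{5}$$

*Proof:* See Appendix B. ■

### B. CERTIFYING THE SAMPLED ACTIONS
Lemma 7 will give the term $N^2$. The term $\delta^{1/(n-1)}/r$ comes from the next lemma, which says that deep pits must have large volume.

*Lemma 10:* Let $\mathcal G$ satisfy (1). Let $z\sim\mathcal N(m,\sigma^2I_n)$ with $\sigma>0$, and suppose $\mathbb P(z\notin\mathcal G)\le q$ for some $q>0$. If $a\in(0,1)$ and
$$s\ge e^{14}a^{-4}\sqrt n\,q^{1/(n-1)}\sigma/r,$$
then $\mathbb P(z\in\mathcal G,\ z+\sigma\mathbb B_\infty\not\subseteq(1+s)\mathcal G)\le a$.

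*Proof:* Put $b=sr/(\sigma\sqrt n)$. If $b\ge1$, then $\sigma\le sr$ and the event is empty by (1). Assume $b<1$.

Since $\mathbb E\exp(\|z-m\|^2/(4\sigma^2))=2^{n/2}$, with probability at least $1-a$ we have
$$\|z-m\|^2\le\sigma^2(2n+4\log(1/a)).$$
Fix such a $z$. Suppose some $y\in z+\sigma\mathbb B_\infty$ has $y_0:=y/(1+s)\notin\mathcal G$, so that $y\ne0$. By (1), the point $(1+s')y_0+v$ is outside $\mathcal G$ whenever $s'\ge s$ and $\|v\|_\infty\le sr$.

The complement of $\mathcal G$ thus contains a rectangular box with one face centered at $y$. The box has length $\sigma$ in the direction of $y$, and width $2b\sigma$ in each of $n-1$ perpendicular directions. Every point of the box is within $2\sigma\sqrt n$ of $z$. Its squared distance from $m$ is therefore at most $\sigma^2(12n+8\log(1/a))$.

The Gaussian density on the box is then at least $\sigma^{-n}e^{-7n}a^4$. So the box has probability at least $(2b)^{n-1}e^{-7n}a^4$. Since $b\ge e^{14}a^{-4}q^{1/(n-1)}$ and $n\ge2$, this exceeds $q$, a contradiction. ■

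*Proof of Theorem 3:* If $\Pi=\sqrt T$, always play $0$, which has regret at most $T$. Otherwise put $a=\alpha/Q$ and $q=2\delta/\alpha$. Run SimPess with $K=8\beta^2/(\mu\tau)^2$ and one of the following settings.

- **(i)** If $\Pi=N^2$, take $\mu=a/(nN)$ and $\kappa=0$.
- **(ii)** Otherwise take $\mu=1$ and $\kappa=e^{14}a^{-4}\sqrt n\,q^{1/(n-1)}/r$.

*Step 1: sampled actions have a margin.* Let $\mathcal H_k$ be the virtual history, including $u_k$. By Lemma 8 and (2), given $\mathcal H_k$ the vector $Au_k$ is Gaussian with covariance $\sigma_k^2I$, where $\tau w_k\le\sigma_k\le w_k$.

Put $q_k=\mathbb P(Au_k\notin\mathcal G\mid\mathcal H_k)$. The virtual run is unsafe with probability at most $2\delta$. Stopping at the first $k$ with $q_k>q$ shows that
$$\mathbb P(\exists k:q_k>q)\le2\delta/q=\alpha .$$
Let $\mathcal B_k$ be the event that $q_k\le q$ and $Au_k\in\mathcal G$, but the inclusion
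$$Au_k+\mu\sigma_k\mathbb B_\infty\subseteq(1+s_k)\mathcal G\tag{6}$$
fails. This event is empty if $u_k=0$.

We have $\mathbb P(\mathcal B_k\mid\mathcal H_k)\le a$. In setting (i), this is Lemma 7 summed over the $N$ pieces. In setting (ii), it is Lemma 10. Since $p_k$ is $\mathcal H_k$-measurable,
$$\mathbb P(\exists k:\xi_k=1\text{ and }\mathcal B_k)\le a\,\mathbb E\sum_kp_k\le\alpha .$$

Outside an event of probability $4\delta+2\alpha$, the following therefore all hold:

- the instance is admissible and the virtual run is safe;
- $\mathcal E$ holds for the real rounds of the unguarded process;
- (5) holds;
- (6) holds whenever $\xi_k=1$.

*Step 2: the safeguard does not interfere.* Assume these four conditions, and let $G_k$ be the sum of $xx^\top$ over the real rounds before iteration $k$. As long as no withdrawal has failed, (5) gives $G_k\succeq\frac K2U_k$. At the $k$th withdrawal,
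$$W=G_{k+1}-(U_k-I)\succeq U_{k+1}-U_k+I=I+u_ku_k^\top .$$
By induction, all withdrawals are possible. The loop lasts at least $K\sum_k\xi_k/p_k\ge T$ real rounds.

On $\mathcal E$ and for $t\le T$, we have $\mathcal C_t(x)\subseteq Ax+2\beta\|x\|_{V_t^{-1}}\mathbb B_\infty$. For $x=\rho'e_j$, this set lies in $(3+2\beta)\rho'\mathbb B_\infty\subseteq\mathcal G$. In iteration $k$ we have $V_t\succeq\frac K2U_k$, so
$$2\beta\|u_k\|_{V_t^{-1}}\le2\beta\sqrt{2/K}\,w_k=\mu\tau w_k\le\mu\sigma_k .$$
By (6), $\mathcal C_t(u_k/(1+s_k))\subseteq\mathcal G$ whenever $\xi_k=1$. Hence SimPess agrees with the unguarded process for all $T$ real rounds.

*Step 3: regret.* Condition on $A$ and on a safe virtual run with regret at most $B$. Let $g_k\in[0,2]$ be the gap of $u_k$. The action $u_k/(1+s_k)$ is feasible, so its gap lies between $0$ and $g_k+s_k/(1+s_k)$. With probability $p_k$ it is played at most $2K(1+s_k)^2/p_k$ times, and otherwise it is not played.

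By Lemma 1, the expected total gap over the whole loop is at most
$$2K\sum_k(g_k+5s_k+3s_k^2)\le2K\big(B+5\kappa\sqrt{T\Gamma}+3\kappa^2\Gamma\big).$$
All terms are nonnegative. So Markov's inequality applies, and truncation at $T$ real rounds can only reduce the total. We add the cost of step 1 of SimPess and exclude a further event of probability $\alpha$. This gives
$$R_T(\pi')\le\frac{2K}\alpha\big(B+5\kappa\sqrt{T\Gamma}+3\kappa^2\Gamma\big)+\frac{36dK\beta^2}{\rho^2}.$$

Up to factors polynomial in $n,d,L,1/\tau,1/\alpha$, setting (i) has $K\le\Pi$ and $\kappa=0$. Up to such factors, setting (ii) has $K\le1$, $\kappa\le\Pi$ and $\kappa^2\le\Pi\sqrt T$. The theorem follows in both cases. ■

## VII. CONCLUSION

For non-convex constraints, being safe with high probability is a weaker requirement than certifying each action with a confidence region. For time-invariant sets and smoothed instances, the largest possible loss from certification is $\min\{N^2,1+\delta^{1/(n-1)}/r,\sqrt T\}$, up to dimension and logarithmic factors. It is measured relative to the larger of $\sqrt T$ and the regret of a safe competitor.

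Our examples improve on the framework of [1] throughout a neighborhood of instances. We do not claim an improvement in the worst case over all admissible instances. The converse averages over a perturbation of $A$, and we have not optimized its dimension factors. Time-varying sets would need a different argument, because SimPess repeats actions.

## APPENDIX

### A. PROOF OF LEMMA 7
Put $\mathcal D^0=\mathcal D$ and
$$\mathcal D^j=\{z:z+te_j\in\mathcal D^{j-1}\text{ for all }|t|\le\mu\sigma\}.$$
These sets are convex and nested, and the event in the lemma is $\{z\in\mathcal D^0\setminus\mathcal D^n\}$. Each line parallel to $e_j$ meets $\mathcal D^{j-1}\setminus\mathcal D^j$ in length at most $2\mu\sigma$. Given the other coordinates, $z_j$ has density at most $1/(\sigma\sqrt{2\pi})$. Each of the $n$ differences thus has probability at most $\mu$. ■

### B. PROOF OF LEMMA 9
The bound on $\sum_kp_k$ follows from Lemma 1. For (5) we use the matrix Chernoff bound [18, Theorem 1.1]. If independent positive semidefinite $d\times d$ matrices have norms at most $1/\Lambda$, and their expectations sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-\Lambda/8}$.

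Condition on the virtual run and fix $k\ge2$. Apply the bound with $\Lambda=8L$ to the matrices
$$U_k^{-1}\quad\text{and}\quad\frac{\xi_i}{p_i}U_k^{-1/2}u_iu_i^\top U_k^{-1/2},\quad i<k .$$
If $p_i<1$, the $i$th matrix has norm at most $w_i^2/p_i\le1/\Lambda$. The remaining matrices are deterministic, so they can be split into summands of norm at most $1/\Lambda$.

The same argument applies to the scalars $\xi_k/(Tp_k)$. A union bound gives failure probability at most $(dT+1)e^{-L}\le\delta$. ■
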